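# A Square-Root Law for the Margin of Node-Normalized Linear Graph Neural Networks on Regular Path Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Link level implicit graph neural networks (LIGNN) answer recursive queries at the fixed point of a linear contraction, and rely on a normalization to keep distant signals alive. We determine how much a better normalization can achieve. We measure the margin: the distance between positive and negative link representations, relative to the largest representation. Consider linear models of any width and depth whose edge weights depend on the label, the direction and arbitrary isomorphism-invariant features of the endpoints. For every infinite regular path query, including directed connectivity, their optimal worst-case margin on graphs with $M$ edges is $\exp(-\Theta(\sqrt M))$. It is attained by a contraction of polynomial width with two-way messages and weights computed from color refinement. LIGNN with one-way messages has margin $\exp(-\Omega(M))$. Even with arbitrary invariant weights on all pairs within a fixed radius, the margin decays exponentially with the path length on bounded-degree graphs of polynomial size.

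## 1. Introduction

Many link prediction tasks are recursive. Whether one node reaches another, or whether a path between them matches a pattern, can depend on arbitrarily distant edges. LIGNN (Anonymous, n.d.) addresses such tasks in two steps. It linearizes a link level layer without losing discriminative power. It then normalizes the layer so that it converges, choosing a normalization that contracts distant signals as little as possible. The resulting model solves connectivity and even-length connectivity on directed chains of length up to 200.

However, discriminative power only says that two representations are unequal. A fixed point solver stops at a tolerance, and a trained decoder has a finite Lipschitz constant, so the size of the difference matters. On a chain a signal has nowhere to spread, but on a branching graph it does. One may hope to compensate with more channels, reversed edges, spectral filters or learned normalizations.

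We show that such changes can help substantially, and we find where they stop helping. Our contributions are as follows:

- We construct graphs with $O(L^2)$ edges on which a positive and a negative link, both spanning $L$ layers, have representations at relative distance $O(\sqrt L\,2^{-L/2})$. This holds for every linear model whose weights depend on edge labels, directions and invariant node features. We assume no bound on width, depth or weights, and no contraction.
- We extend the exponential decay to arbitrary invariant weights on pairs within any fixed radius $\rho$, using $O_\rho(L^{2\rho+1})$ edges.
- For every regular path query, we give a linear equilibrium model of polynomial width with margin $\exp(-O(\sqrt M))$ on all graphs with $M$ edges. This matches the first bound.

**Paper outline** Section 2 defines the queries and models. Section 3 limits the margin, and Section 4 constructs the matching model. Section 5 combines the two. Section 6 discusses earlier work. Proofs are in the appendices.

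## 2. Preliminaries

### 2.1. Problem Statement

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed, with $N$ nodes, $M$ edges and no isolated nodes. Each edge has one label from a fixed finite alphabet. We write $A_a$ for the adjacency matrix of label $a$ and $J$ for the all-ones matrix.

A language $\mathcal L$ defines a *path query*. A link $(s,t)$ is *positive* if some directed walk from $s$ to $t$ spells a word of $\mathcal L$, and *negative* otherwise. The two synthetic tasks of LIGNN are $a^+$ and $(aa)^+$. Chain Datalog programs correspond to context-free languages.

**Definition 2.1.** Given a norm on $\mathbb R^m$, the *margin* of a link encoder $z:\mathcal V\times\mathcal V\to\mathbb R^m$ is
$$
\frac{\min\{\|z(s,t)-z(s',t')\| : (s,t)\text{ positive},\ (s',t')\text{ negative}\}}{\max_{u,v}\|z(u,v)\|}.
$$
The zero encoder has margin $0$.

If representations are scaled into the unit ball and the margin is $\mu$, then any decoder that separates the two classes by $1$ has Lipschitz constant at least $1/\mu$.

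### 2.2. Linear message passing for link prediction

An $N\times N$ matrix is *invariant* if every label-preserving automorphism of $\mathcal G$ preserves it. Every deterministic permutation-equivariant procedure produces invariant matrices, however powerful it is. A matrix has *radius* $\rho$ if it vanishes on pairs at undirected distance greater than $\rho$.

**Definition 2.2.** Let $\mathcal A_\rho(\mathcal G)$ be the real matrix algebra generated by $J$, all $A_a$ and $A_a^T$, and all invariant matrices of radius $\rho$. A link encoder is *linear of radius $\rho$* if each of its coordinates, viewed as an $N\times N$ matrix, belongs to $\mathcal A_\rho(\mathcal G)$. For $\rho=0$ we call it *node-normalized*.

To see what this covers, consider
$$
z(s,v)=b(s,v)+\sum_{u\in\mathcal V}T(u,v)\,z(s,u),\qquad T(u,v)\in\mathbb R^{m\times m},\tag{1}
$$
where each coordinate of $b$ and $T$ lies in $\mathcal A_\rho$. If (1) has a unique solution, that solution is linear of radius $\rho$, because the inverse of a matrix is a polynomial in that matrix. Finite stacks of such layers, with different weights in each layer, and their limits are also covered.

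At radius $0$, the weight of an edge may depend on its label, its direction and any invariant features of its endpoints. This includes LIGNN, all degree normalizations, spectral filters of the resulting operators, and linear global pooling. It also includes the quadratic layer from which LIGNN is derived (Anonymous, n.d., Eq. 7), whose coordinates are combinations of matrix products. Radius $1$ permits arbitrary invariant edge weights, and larger radii permit local rewiring.

Let $\mu_\rho(\mathcal L,M)$ be the best margin that can be guaranteed on graphs with at most $M$ edges. Formally, take the supremum over all widths, norms and linear encoders of radius $\rho$ on a graph. Then take the minimum over such graphs having links of both classes. The weights may therefore be tailored to the graph.

## 3. Limits of linear layers

### 3.1. Degree normalization

LIGNN sends messages along edges and self-loops, and injects the features of the edges that leave the source. For this architecture a simple example suffices.

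**Proposition 3.1.** *Suppose that in (1):*

- *$b(s,v)$ depends only on the label of the edge $s\to v$, and vanishes if there is no such edge;*
- *$T(u,v)$ vanishes unless $u=v$ or $u\to v$, and depends only on which case holds, the label, and the in- and out-degrees of $u$ and $v$.*

*If $\mathcal L$ contains a word of length $L\ge1$, there is a graph with $7L+12$ edges on which every such model with a unique fixed point has margin at most $2^{1-L}$.*

The proof, in Appendix A, exploits one-way messages and the short sight of degrees. The next example exploits neither.

### 3.2. Arbitrary node normalization

Fix a word $w_1\cdots w_L\in\mathcal L$. The graph $\mathcal G_L$ has nodes
$$
(i,x,c,\varepsilon),\qquad 0\le i\le L,\quad x\in\mathbb Z_{L+1},\quad c\in\{0,1\},\quad\varepsilon\in\mathbb Z_2 .
$$
For $1\le i\le L$ and $c'\in\{0,1\}$, it has the following edges with label $w_i$:
$$
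(i-1,x,c,\varepsilon)\ \longrightarrow\ (i,\ x+c',\ c',\ \varepsilon+cc').\tag{2}
$$
There are $8L(L+1)$ edges, and all in- and out-degrees are at most two. Put
$$
s=(0,0,0,0),\qquad t=(L,0,0,0),\qquad t'=(L,0,0,1).
$$

**Theorem 3.2.** *In $\mathcal G_L$, the link $(s,t)$ is positive and $(s,t')$ is negative. Every node-normalized linear encoder satisfies, in every norm,*
$$
\|z(s,t)-z(s,t')\|\le\sqrt{8(L+1)}\;2^{-L/2}\,\max_v\|z(s,v)\| .
$$

At $L=200$, the range tested for LIGNN, the factor is below $4\cdot10^{-29}$. The maximum involves only the source $s$. Hence choosing the weights or the scale separately for each source does not help.

The idea is as follows. Only signals that change sign under $\varepsilon\mapsto\varepsilon+1$ distinguish $t$ from $t'$. On those signals, each layer of (2) is a multiple of an orthogonal matrix, so a backward message merely undoes a forward one. Every model therefore delivers the same pattern to the last layer, up to scale. That pattern is exponentially small at $t$. See Appendix B.

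### 3.3. Arbitrary local weights

Arbitrary invariant edge weights can treat the two edges leaving a node of $\mathcal G_L$ differently. A more symmetric graph removes this option at any prescribed radius.

**Theorem 3.3.** *Fix $\rho\ge1$, and let $\mathcal L$ contain a word of length $L\ge1$. There is an acyclic graph with $O_\rho(L^{2\rho+1})$ edges and in- and out-degrees at most two, with a positive link $(s,t)$ and a negative link $(s,t')$, such that every linear encoder of radius $\rho$ satisfies, in every norm,*
$$
\|z(s,t)-z(s,t')\|\le O_\rho(L^{\rho})\;2^{-L/2}\,\max_v\|z(s,v)\| .
$$

The construction and proof are in Appendix C.

## 4. The optimal model

Theorem 3.2 spends about $L^2$ edges to obtain a decay exponential in $L$. We now show that this cost is necessary. We design a random walk that searches backward from the target, and then express its stopping probabilities as a fixed point.

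### 4.1. Classes and bundles

Let $H$ be a directed multigraph with at most $n$ nodes and at most $n$ edges. Suppose its nodes are partitioned into *classes* and its edges into *bundles*. Each bundle $\beta$ has $m_\beta\ge1$ edges, all running from one class $C'$ to one class $C$. We require it to be *biregular*: all nodes of $C'$ have the same out-degree in $\beta$, and all nodes of $C$ have the same in-degree in $\beta$.

The classes and bundles form the *quotient*, which also records their sizes. Call its strongly connected components *blocks*. Number them $\mathcal X_1,\dots,\mathcal X_K$ so that bundles between different blocks run from larger to smaller indices. Let $m_j$ be the number of edges that enter $\mathcal X_j$ from other blocks, and put
$$
p_j=\frac{m_j}{m_j+\sqrt n}.\tag{3}
$$

### 4.2. Normalization

A *backward step* along a bundle follows a uniformly random incoming edge of that bundle in reverse. The walk uses two routines.

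- **Move$(C)$.** Take backward steps along a fixed shortest quotient path from $C$ to the current class. Abort if there is no such path.
- **Mix.** Take $\lceil4n^3\ln(2n)\rceil$ steps inside the current block, ignoring directions. In each step, cross each incident edge with probability $1/(4n)$, and otherwise stay.

The walk has phases $j=1,\dots,K$. With probability $1-p_j$, phase $j$ does nothing. Otherwise it performs these steps:

1. Move to a fixed class of $\mathcal X_j$, and Mix.
2. Choose a bundle $\beta$ entering $\mathcal X_j$ from another block, with probability $m_\beta/m_j$.
3. Move to the head class of $\beta$, and take a backward step along $\beta$.

After the last phase, the walk chooses a class $C$ uniformly, runs Move$(C)$, Mix and Move$(C)$, and stops. Its rules depend only on the quotient.

**Proposition 4.1.** *Start the walk at $t$. If $s$ does not reach $t$ in $H$, the walk never stops at $s$. If $s$ reaches $t$, the walk stops at $s$ with probability at least $e^{-3\sqrt n}/(2n^2)$.*

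The proof, in Appendix D, tracks the fraction of each class that is reachable from $s$. A backward step can leave the reachable set only where this fraction drops, and the drops sum to at most one. Equation (3) balances the cost of these steps against the cost of skipping the other phases.

### 4.3. The fixed point

Let $\chi$ be the stable coloring of $\mathcal G$ under color refinement. Nodes of one color have equally many in-neighbors, and equally many out-neighbors, of each color along each label. We apply the walk to the product of $\mathcal G$ with an automaton, using one channel for each memory state of the walk.

**Theorem 4.2.** *Let $\mathcal L$ be a nonempty language accepted by a deterministic automaton with $q$ states. Let $\mathcal G$ have $M$ edges, and put $n=2qM$. There is a node-normalized model*
$$
z(s,v)=\mathbf 1[s=v]\,b+\gamma\sum_uT(u,v)\,z(s,u)\tag{4}
$$
*with the following properties.*

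1. *Its width and $1/(1-\gamma)$ are polynomial in $n$, and it is a $\gamma$-contraction in the maximum norm.*
2. *Messages use self-loops, edges and reversed edges. Their weights depend only on direction, label and endpoint colors, and are constructed from the automaton and the quotient of $\mathcal G$ by $\chi$.*
3. *One coordinate of its fixed point lies in $[0,1]$, vanishes on negative links, and is at least $e^{-3\sqrt n}/(4qn^2)$ on positive links.*

The graph may have cycles and unbounded degrees.

## 5. Analysis

### 5.1. The square-root law

**Theorem 5.1.** *For every fixed infinite regular language $\mathcal L$, as $M\to\infty$,*
$$
\mu_0(\mathcal L,M)=\exp\big(-\Theta(\sqrt M)\big).
$$
*For every fixed infinite context-free language $\mathcal L$ and fixed $\rho\ge1$,*
$$
\mu_0(\mathcal L,M)\le\exp\big(-\Omega(\sqrt M)\big),\qquad
\mu_\rho(\mathcal L,M)\le\exp\big(-\Omega(M^{1/(2\rho+1)})\big).
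$$

*Proof.* By the pumping lemma, the word lengths of an infinite context-free language contain an infinite arithmetic progression. We can therefore apply Theorem 3.2 with $L=\Theta(\sqrt M)$ and Theorem 3.3 with $L=\Theta(M^{1/(2\rho+1)})$. This gives the upper bounds. For regular $\mathcal L$, the output coordinate in Theorem 4.2 gives the lower bound. □

By the same argument, Proposition 3.1 bounds the worst-case margin of one-way LIGNN by $\exp(-\Omega(M))$. Among node-normalized models, that exponent can be reduced to its square root and no further.

### 5.2. The role of linearity

Convergence and locality alone do not force a small margin. Consider the width-one equation
$$
z(s,v)=\max\Big\{\mathbf 1[s\to v],\ \gamma\max_{u\to v}z(s,u)\Big\},\qquad\gamma=1-\frac1{2N}.
$$
It is a contraction. Its fixed point is $0$ on the negative links of $a^+$ and at least $\gamma^N\ge1/2$ on the positive ones. Thus a nonlinearity inside the iteration gives constant margin on every graph. By Theorems 3.2 and 3.3, a nonlinear decoder placed after a linear iteration cannot reproduce this unless its Lipschitz constant is exponential in $L$.

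## 6. Related Works

**Implicit graph neural networks** Gu et al. (2020) define graph representations by fixed points, and Liu et al. (2021) study a linear version. LIGNN brings this approach to links. Its Remark 4.3 and Appendix F compare two normalizations by their long-range behavior, which prompted our question. Bianchi (2026) studies the range of contractive fixed points and of their finite truncations. We optimize over the propagation operator itself.

**Over-squashing** Alon & Yahav (2021), Topping et al. (2022) and Di Giovanni et al. (2023) explain the loss of distant information through bottlenecks, curvature and commute time. These are the closest quantitative limitations we know. Their sensitivity bounds concern a given propagation matrix and depend on the depth and the size of the weights. Norm-preserving layers, such as those of Kiani et al. (2024), are designed to prevent signals from vanishing. Our bounds have no dependence on depth or weights, and apply to norm-preserving linear propagation as well. To our knowledge, neither side of Theorem 5.1 was previously known.

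**Walk algebras** Lichter et al. (2019) identify the discriminative power of walk counts with that of a matrix algebra. Grohe et al. (2022) develop related algebraic descriptions of homomorphism counts. Definition 2.2 follows this viewpoint. Those works concern exact equality, and exact walk counts do distinguish the links in our examples.

**Sources of the techniques** The graph $\mathcal G_L$ is a double cover built from the Hadamard quantum walk, whose amplitude at the edge of its light cone is exponentially small (Ambainis et al., 2001). The splitting of a double cover into unsigned and signed parts is standard (Bilu & Linial, 2006). Appendix C uses the fact that successive anticommuting stabilizer projections act as scaled isometries, as in dynamical quantum codes (Hastings & Haah, 2021). Charging losses in a product of stochastic matrices to the growth of its support is familiar from consensus theory (Lorenz, 2005). Appendix D adapts that idea to classes of different sizes and to routes unknown in advance.

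## 7. Discussion and Conclusion

**Limitations.** The margin measures robustness to additive error. Our bounds do not exclude testing a tiny floating point number against exact zero. They do not cover node identifiers, random features, or entrywise nonlinearities applied to link states between propagation steps. They are worst-case statements and make no claim about benchmarks. The model of Section 4 has large polynomial width and does not retain the running time of LIGNN. For $\rho\ge1$, we leave a gap between the exponents $1/(2\rho+1)$ and $1/2$.

**Conclusion.** For node-normalized linear models, every infinite regular path query has optimal worst-case margin $\exp(-\Theta(\sqrt M))$. This improves on one-way LIGNN, but remains far from the constant margin of a simple nonlinear contraction for connectivity.

## References

Alon, U. and Yahav, E. On the bottleneck of graph neural networks and its practical implications. In *ICLR*, 2021.

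Ambainis, A., Bach, E., Nayak, A., Vishwanath, A., and Watrous, J. One-dimensional quantum walks. In *STOC*, 2001.

Anonymous. Link level implicit graph neural networks. Manuscript submitted to ICML, n.d.

Bianchi, F. M. Reachability is not enough: Diagnosing long-range behavior in GNNs. arXiv:2609.33674, 2026.

Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

Di Giovanni, F., Giusti, L., Barbero, F., Luise, G., Liò, P., and Bronstein, M. On over-squashing in message passing neural networks: The impact of width, depth, and topology. In *ICML*, 2023.

Grohe, M., Rattan, G., and Seppelt, T. Homomorphism tensors and linear equations. In *ICALP*, 2022.

Gu, F., Chang, H., Zhu, W., Sojoudi, S., and El Ghaoui, L. Implicit graph neural networks. In *NeurIPS*, 2020.

Hastings, M. B. and Haah, J. Dynamically generated logical qubits. *Quantum*, 5, 2021.

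Kiani, B., Fesser, L., and Weber, M. Unitary convolutions for learning on graphs and groups. In *NeurIPS*, 2024.

Lichter, M., Ponomarenko, I., and Schweitzer, P. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. In *LICS*, 2019.

Liu, J., Kawaguchi, K., Hooi, B., Wang, Y., and Xiao, X. EIGNN: Efficient infinite-depth graph neural networks. In *NeurIPS*, 2021.

Lorenz, J. A stabilization theorem for dynamics of continuous opinions. *Physica A*, 355, 2005.

Topping, J., Di Giovanni, F., Chamberlain, B., Dong, X., and Bronstein, M. Understanding over-squashing and bottlenecks on graphs via curvature. In *ICLR*, 2022.

## A. Proof of Proposition 3.1

Let $w\in\mathcal L$ have length $L$. The graph has two components. The first is a directed path from $s$ to $t$ that spells $w$. The second has layers $0,\dots,L$ of two nodes each, with all four edges from layer $i-1$ to layer $i$, labeled $w_i$. Attach private pendant neighbors, with any labels, until each of these nodes has in- and out-degree two. The components have $3L+4$ and $4L+8$ edges.

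The graph is acyclic, so (1) is block triangular. Uniqueness implies that each $I-T(v,v)$ is invertible. Solving in topological order expresses $z(u,v)$ as a sum over the nonempty directed paths from $u$ to $v$. Each summand depends only on the labels and degrees along its path.

Take $u$ in layer $0$ and $v$ in layer $L$ of the second component. They are joined by $2^{L-1}$ paths, each with the same labels and degrees as the path from $s$ to $t$. Hence $z(u,v)=2^{L-1}z(s,t)$. The link $(s,t)$ is positive, while $(t,s)$ is negative and has $z(t,s)=0$. The margin is therefore at most $2^{1-L}$. □

## B. Proof of Theorem 3.2

We state a lemma that also serves Appendix C. Consider a graph with layers $V_0,\dots,V_L$ of equal size $h$, all of whose edges run from one layer to the next. Let $B_i$ be the adjacency matrix from $V_{i-1}$ to $V_i$, and let these edges have label $w_i$. Matrices act on row vectors.

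Let $\theta$ be an automorphism of order two that preserves each layer and fixes no node. Identify it with its permutation matrix. Put $\Pi=(I-\theta)/2$, with diagonal blocks $\Pi_i$. Assume:

- **(a)** $B_iB_i^T\Pi_{i-1}=2\Pi_{i-1}$ for $1\le i\le L$.
- **(b)** There is exactly one directed path from $s\in V_0$ to $t\in V_L$, and none from $s$ to $\theta t$.

For $i\le j$, define
$$
U_{ij}=2^{-(j-i)/2}B_{i+1}\cdots B_j\Pi_j,\qquad U_{ji}=U_{ij}^T .
$$
Let $\mathcal B$ consist of the matrices $Y$ that commute with $\theta$ and whose blocks satisfy $Y_{ij}\Pi_j\in\mathbb R\,U_{ij}$ for all $i,j$.

**Lemma B.1.** *Under (a) and (b), every $U_{ij}$ is nonzero, and $\mathcal B$ is an algebra containing $J$, all $A_a$ and $A_a^T$, and all diagonal matrices constant on layers. If every coordinate of $z$ lies in $\mathcal B$, then in every norm*
$$
\|z(s,t)-z(s,\theta t)\|\le\sqrt{2h}\;2^{-L/2}\max_{v\in V_L}\|z(s,v)\| .
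$$

*Proof of Theorem 3.2.* Let $\theta$ flip $\varepsilon$. The layer size is $h=4(L+1)$.

For (a), let $o(i,x,c)$ be the indicator vector of $(i,x,c,0)$ minus that of $(i,x,c,1)$. These vectors form an orthogonal basis of the range of $\Pi_i$. By (2),
$$
o(i-1,x,c)\,B_i=o(i,x,0)+(-1)^c\,o(i,x+1,1).
$$
The images are pairwise orthogonal and have twice the squared length. This gives (a).

For (b), a path from $s$ is determined by its choices $c_1,\dots,c_L$, and ends at position $\sum_ic_i$ modulo $L+1$. This position is zero only if every $c_i$ is zero. That path ends at $t$.

Next we show that automorphisms act transitively on each layer. Translations of $x$ and the flip $\theta$ are automorphisms. So is
$$
(i,x,c,\varepsilon)\mapsto(i,\ i-x,\ 1-c,\ \varepsilon+i+c).
$$
Indeed, along the image of the edge (2), the position increases by $1-c'$. The last coordinate increases by $cc'+1+c+c'\equiv(1-c)(1-c')\pmod 2$, as (2) requires.

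Hence every invariant diagonal matrix is constant on layers, and $\mathcal A_0(\mathcal G_L)\subseteq\mathcal B$. Lemma B.1 completes the proof. □

### B.1. Proof of Lemma B.1

Since $\theta$ is an automorphism, $B_i\Pi_i=\Pi_{i-1}B_i$. By (a), $U_{i-1,i}$ maps the range of $\Pi_{i-1}$ isometrically into the range of $\Pi_i$. Both have dimension $h/2$, so the map is onto, and its inverse is $U_{i,i-1}$. Consequently
$$
U_{ij}U_{jk}=U_{ik}\quad\text{for all }i,j,k.\tag{5}
$$
In particular, $U_{ij}U_{ji}=\Pi_i\ne0$.

For $Y,Y'\in\mathcal B$, Equation (5) gives
$$
(YY')_{ik}\Pi_k=\sum_j(Y_{ij}\Pi_j)(Y'_{jk}\Pi_k)\in\mathbb R\,U_{ik}.
$$
Thus $\mathcal B$ is an algebra. It contains $J$ because $J\Pi=0$. The other listed matrices belong to it by the definition of $U_{ij}$.

Now let all coordinates of $z$ lie in $\mathcal B$. There is a single vector $\xi\in\mathbb R^m$ such that
$$
z(s,v)-z(s,\theta v)=2\,U_{0L}(s,v)\,\xi\qquad\text{for all }v\in V_L.\tag{6}
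$$
By (5), $\sum_vU_{0L}(s,v)^2=\Pi_0(s,s)=1/2$. So some $v$ has $|U_{0L}(s,v)|\ge(2h)^{-1/2}$, and (6) yields
$$
\|\xi\|\le\sqrt{2h}\,\max_{v\in V_L}\|z(s,v)\|.
$$
The entries of $B_1\cdots B_L$ count paths, so (b) gives $2U_{0L}(s,t)=2^{-L/2}$. Taking $v=t$ in (6) proves the bound. □

## C. Proof of Theorem 3.3

**The group.** Let $\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. Let $\mathsf X_b,\mathsf Z_b$ act on the $b$-th factor of $(\mathbb R^2)^{\otimes\rho}$, and write
$$
(\tau_0,\dots,\tau_{2\rho-1})=(\mathsf X_1,\dots,\mathsf X_\rho,\mathsf Z_1,\dots,\mathsf Z_\rho).
$$
These matrices generate a group $F$ of order $2^{2\rho+1}$ that contains $-I$.

Let $D$ be the dihedral group of order $2(L+\rho)$, generated by reflections $r_0,r_1$. An alternating word in $r_0,r_1$ of length at most $L+\rho$ is not equal in $D$ to any shorter word.

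Put $\Gamma=F\times D^{2\rho}$, and let $\theta=(-I,1,\dots,1)$, a central element. For $j\in\mathbb Z$, define an involution $\sigma_j\in\Gamma$ as follows. Its $F$-component is $\tau_{j\bmod2\rho}$. Its dihedral coordinate number $j\bmod 2\rho$ is $r_{\lfloor j/(2\rho)\rfloor\bmod2}$. Its other coordinates are trivial. For $|j-k|<2\rho$,
$$
\sigma_j\sigma_k=\begin{cases}\theta\,\sigma_k\sigma_j,&|j-k|=\rho,\\ \sigma_k\sigma_j,&\text{otherwise.}\end{cases}\tag{7}
$$
Let $K_i=\langle\sigma_{i+1},\dots,\sigma_{i+\rho}\rangle$. Any $2\rho$ consecutive generators occupy distinct dihedral coordinates. Hence $K_i$ is abelian of order $2^\rho$ and contains none of $\theta,\sigma_i,\sigma_{i+\rho+1}$.

**The graph.** Fix $w\in\mathcal L$ of length $L$. Layer $V_i$ consists of the cosets $gK_i$. For every $g\in\Gamma$ there is an edge $gK_{i-1}\to gK_i$ with label $w_i$, and repeated edges are identified.

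The out-neighbors of $gK_{i-1}$ are $gK_i$ and $g\sigma_iK_i$. The in-neighbors of $gK_i$ are $gK_{i-1}$ and $g\sigma_{i+\rho}K_{i-1}$. The layer size is $h=|\Gamma|/2^\rho=O_\rho(L^{2\rho})$, and there are $2Lh$ edges. The group $\Gamma$ acts by automorphisms on the left, and $\theta$ fixes no node. Put
$$
s=K_0,\qquad t=\sigma_1\cdots\sigma_{L+\rho}K_L,\qquad t'=\theta t .
$$

**Lemma C.1.** *This graph satisfies (a) and (b) of Appendix B, and every invariant matrix of radius $\rho$ belongs to $\mathcal B$.*

By Lemmas B.1 and C.1, $\mathcal A_\rho\subseteq\mathcal B$. The bound of Lemma B.1, with $\sqrt{2h}=O_\rho(L^\rho)$, proves the theorem. □

### C.1. Proof of Lemma C.1

**Condition (b).** Paths from $s$ to the last layer correspond to vectors $(e_1,\dots,e_L)\in\{0,1\}^L$, with endpoint $\sigma_1^{e_1}\cdots\sigma_L^{e_L}K_L$. Suppose the endpoint is $t$ or $\theta t$. Then, for some further bits $e_{L+1},\dots,e_{L+\rho}$, the products
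$$
\sigma_1^{e_1}\cdots\sigma_{L+\rho}^{e_{L+\rho}}\qquad\text{and}\qquad\sigma_1\cdots\sigma_{L+\rho}
$$
agree in every dihedral coordinate. In each coordinate, the second product is an alternating word of length at most $L+\rho$, and the first is a subword of it. So every $e_j$ equals one. This single path ends at $t$.

**Passing to the group algebra.** Put
$$
P_i=\prod_{j=i+1}^{i+\rho}\frac{1+\sigma_j}{2}\in\mathbb R[\Gamma].
$$
Identify the node $gK_i$ with $gP_i$. These elements form a basis of $\mathbb R[\Gamma]P_i$.

A $\Gamma$-invariant block $Y_{ij}$ is then a homomorphism of left modules. It is therefore right multiplication by the image of $P_i$, which equals
$$
\sum_{gK_j\in V_j}Y(K_i,gK_j)\,P_i\,g\,P_j .\tag{8}
$$
The factor $P_i$ on the left may be inserted because $P_i=P_i^2$. Products of blocks correspond to products in $\mathbb R[\Gamma]$. From the lists of neighbors,
$$
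B_i\ \leftrightarrow\ (1+\sigma_i)P_i=2P_{i-1}P_i,\qquad
B_i^T\ \leftrightarrow\ (1+\sigma_{i+\rho})P_{i-1}=2P_iP_{i-1}.
$$
Multiplication by $\Pi$ corresponds to the central idempotent $(1-\theta)/2$. From now on we work in $\mathbb R[\Gamma](1-\theta)/2$, where $\theta=-1$.

**Condition (a).** The idempotent $P_{i-1}$ absorbs $\sigma_i$ on either side, and $\sigma_i$ anticommutes with $\sigma_{i+\rho}$. Hence $P_{i-1}\sigma_{i+\rho}P_{i-1}$ equals its own negative and vanishes. Therefore
$$
B_iB_i^T\Pi_{i-1}\ \leftrightarrow\ 4P_{i-1}P_iP_{i-1}=2P_{i-1}(1+\sigma_{i+\rho})P_{i-1}=2P_{i-1},
$$
which is (a).

**Matrices of radius $\rho$.** Let $Y$ be invariant of radius $\rho$. It commutes with $\Gamma$, and in particular with $\theta$. Consider a term of (8) with nonzero coefficient. An undirected walk of length at most $\rho$ joins $K_i$ to $gK_j$. This walk stays within layers $a,\dots,a+\rho$ for some $a$.

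The neighbors of a node $g'K_l$ have the form $g'\kappa K_{l\pm1}$ with $\kappa\in K_l$. So we may choose the representative $g$ in the group generated by $\sigma_{a+1},\dots,\sigma_{a+2\rho}$. Let $\mathcal W$ be the algebra these elements generate.

The algebra $M_2(\mathbb R)$ is presented by two anticommuting involutions. By (7), the assignment
$$
\mathsf X_b\mapsto\sigma_{a+b},\qquad\mathsf Z_b\mapsto\sigma_{a+b+\rho}\qquad(1\le b\le\rho)
$$
therefore extends to a homomorphism from $M_2(\mathbb R)^{\otimes\rho}$ onto $\mathcal W$.

For $a\le l\le a+\rho$, the product $P_l$ uses exactly one generator from each anticommuting pair. It is thus the image of a rank-one projection. It follows that $P_i\mathcal WP_j$ has dimension at most one.

This space contains $P_igP_j$. It also contains the product of the consecutive idempotents from $P_i$ to $P_j$, which corresponds to a nonzero multiple of $U_{ij}$. So every term of (8) corresponds to a multiple of $U_{ij}$, and $Y\in\mathcal B$. □

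## D. Proof of Proposition 4.1 and Theorem 4.2

### D.1. Proof of Proposition 4.1

Fix $s$. Let $R$ be the set of nodes reachable from $s$, including $s$, and put $f(C)=|R\cap C|/|C|$ for each class $C$. Call an edge *bad* if its head is in $R$ and its tail is not. A *piece* is a weakly connected component of the subgraph of $H$ induced by a block.

**Lemma D.1.**

1. *A bundle $\beta$ from $C'$ to $C$ has exactly $m_\beta(f(C)-f(C'))$ bad edges. Hence $f$ is nondecreasing along quotient paths and constant on blocks.*
2. *Every piece is strongly connected.*
3. *If $C$ reaches $C''$ in the quotient and $f(C)=f(C'')$, then Move$(C)$ takes every node of $R\cap C''$ into $R$.*
4. *Start in a piece $S$, and let $C$ be a class of the same block. Then Mix followed by Move$(C)$ ends at each node of $S\cap C$ with probability at least $1/(2|S\cap C|)$.*

Every step of the walk stays in place, reverses an edge, or remains in a piece. By part 2, the current node always reaches $t$. This proves the first claim.

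For the second claim, write $f(v)$ for the value of $f$ on the class of $v$. Suppose that phase $k$ begins at a node $v\in R$ whose block has index at least $k$. We show that the walk then stops at $s$ with probability at least
$$
\frac1{2n^2}\;e^{-2\sqrt n\,f(v)}\prod_{i\ge k}(1-p_i).\tag{9}
$$
We use induction over the finitely many values of $f(v)$. By part 1, $f(v)\ge f(s)$.

**Case $f(v)=f(s)$.** With probability $\prod_{i\ge k}(1-p_i)$, all remaining phases do nothing. With probability at least $1/n$, the final class is that of $s$. By part 3, the first Move then ends in $R$ and in the block of $s$. A path from $s$ to such a node cannot leave the block, so this node lies in the piece of $s$. By part 4, the walk stops at $s$ with probability at least $1/(2n)$. This gives (9).

**Case $f(v)>f(s)$.** Consider the blocks with value $f(v)$ that reach the block of $v$ in the quotient, including that block itself. Let $\mathcal X_j$ have the largest index among them. Then $j\ge k$, and $s$ is outside $\mathcal X_j$.

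Suppose phases $k,\dots,j-1$ do nothing and phase $j$ is executed. By part 3, its first Move ends in $R$. Condition on the endpoint, and let $S$ be its piece. By part 2, $S\subseteq R$.

A path from $s$ enters $S$ along an edge whose tail lies in $R$ and outside $\mathcal X_j$. Let $\beta$, from $C'$ to $C$, be the bundle of this edge. By the maximality of $j$,
$$
\delta:=f(C)-f(C')>0 .
$$
By part 1, $m_\beta\delta$ is a positive integer.

The walk chooses $\beta$ with probability $m_\beta/m_j$. Among the edges of $\beta$ with head in $S$, at least one has its tail in $R$, and at most $m_\beta\delta$ do not. By part 4 and biregularity, the backward step stays in $R$ with probability at least
$$
\frac1{2(1+m_\beta\delta)}\ge\frac1{4m_\beta\delta}.
$$
It then ends in a block of index greater than $j$ and value $f(v)-\delta$, so the induction hypothesis applies at phase $j+1$.

Relative to (9), phase $j$ and the decrease of $f$ together contribute the factor
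$$
p_j\cdot\frac{m_\beta}{m_j}\cdot\frac{e^{2\sqrt n\,\delta}}{4m_\beta\delta}
=(1-p_j)\,\frac{e^{2\sqrt n\,\delta}}{4\sqrt n\,\delta}\ \ge\ 1-p_j .
$$
The equality uses (3), and the inequality uses $e^y\ge2y$. This bound does not depend on the endpoint on which we conditioned. Multiplying by $\prod_{k\le i<j}(1-p_i)$ for the skipped phases proves (9).

Finally, take $k=1$ and $v=t$. We have $f(t)\le1$ and
$$
\prod_i(1-p_i)=\prod_i\big(1+m_i/\sqrt n\big)^{-1}\ge e^{-\sum_im_i/\sqrt n}\ge e^{-\sqrt n}.
$$
So (9) is at least $e^{-3\sqrt n}/(2n^2)$. □

### D.2. Proof of Theorem 4.2

Let $H$ have nodes $(v,\alpha)$, where $v\in\mathcal V$ and $\alpha$ is a state of the automaton. For each edge $u\to v$ with label $a$ and each state $\alpha$, it has an edge $(u,\alpha)\to(v,\alpha\cdot a)$. Since $N\le2M$, it has at most $n$ nodes and at most $n$ edges.

Its classes are the sets $C\times\{\alpha\}$, where $C$ is a color class of $\chi$. Group its edges into bundles by tail class, head class and label. These bundles are biregular because $\chi$ is stable.

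Let $\alpha_0$ be the initial state. A link $(s,t)$ is positive exactly when $(s,\alpha_0)$ reaches $(t,\alpha)$ for some accepting state $\alpha$. Start the walk at $(t,\alpha)$ for a uniformly random accepting $\alpha$. By Proposition 4.1, the probability of stopping at $(s,\alpha_0)$ is zero for negative links and at least $e^{-3\sqrt n}/(2qn^2)$ for positive links.

View this process as a walk on $\mathcal G$ with memory $\omega$. The memory holds the automaton state, the phase, the current instruction, the chosen class or bundle, and a step counter. There are polynomially many memory states. The total number of steps is at most some $\ell$ that is polynomial in $n$.

Let $T(u,v)[\omega,\omega']$ be the probability of a transition from $(v,\omega)$ to $(u,\omega')$. Stopped and aborted states have no transitions. Let $b[\omega]=1$ for the stopped states with automaton state $\alpha_0$, and $b[\omega]=0$ otherwise.

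Each transition stays in place or crosses one edge. Its probability is determined by the memory, the direction, the label and the colors. This gives property 2, and the model is node-normalized because color classes are invariant. Moreover,
$$
\sum_{u,\omega'}T(u,v)[\omega,\omega']\le1\qquad\text{for all }v,\omega .
$$
Thus (4) with $\gamma=1-1/(2\ell)$ is a $\gamma$-contraction in the maximum norm, which gives property 1.

By conditioning on the first step, its unique fixed point is
$$
z(s,v)[\omega]=\mathbb E_{(v,\omega)}\Big[\gamma^{\text{number of steps}}\;\mathbf 1[\text{the walk stops at }(s,\alpha_0)]\Big].
$$
Since $\gamma^\ell\ge1/2$, the coordinate of the initial memory state has property 3. □

### D.3. Proof of Lemma D.1

1. By biregularity, $m_\beta f(C')$ edges of $\beta$ have their tail in $R$, and $m_\beta f(C)$ have their head in $R$. Every edge with its tail in $R$ has its head in $R$. The difference counts the bad edges.

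2. Let $u\to v$ be an edge inside a block. Apply part 1 with $v$ as the source. No edge inside the block is bad, so $v$ reaches $u$.

3. The value of $f$ is constant along every quotient path from $C$ to $C''$. By part 1, the bundles on such a path have no bad edges.

4. On $S$, one step of Mix has transition matrix $I-\Lambda/(4n)$, where $\Lambda$ is the Laplacian of a connected multigraph with at most $n$ nodes and $n$ edges. The eigenvalues of $\Lambda$ are at most $2n$.

   Its nonzero eigenvalues are at least $n^{-2}$. Indeed, a unit vector orthogonal to the constants has two entries that differ by at least $n^{-1/2}$, and Cauchy–Schwarz along a path between them gives the bound.

   After $\lceil4n^3\ln(2n)\rceil$ steps, every transition probability is therefore within $1/(2n)$ of $1/|S|$. So the law after Mix dominates half the uniform law on $S$.

   A bundle inside the block, say from $C'$ to $C''$, remains biregular when restricted to $S$. A backward step along it thus sends the uniform law on $S\cap C''$ to the uniform law on $S\cap C'$. Move$(C)$ uses only such bundles, so it sends the uniform law on $S$ to the uniform law on $S\cap C$. □
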